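\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\len}{len}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal Lipschitz cost of ODENet and ResNet\\ with a single activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-$T$ map of a Lipschitz vector field on $\R^N$ is known to be a locally uniform limit of ODENets with vector fields $\alpha(t)\odot\bs(\beta(t)x+\gamma(t))$. We determine how fast the Lipschitz constant of these fields has to grow as the error $\epsilon$ tends to zero. For $N\ge2$ and every non-affine Lipschitz activation function, the worst-case order is $N\log(1/\epsilon)$, and the same holds for ResNet. The upper bound is attained without enlarging the state space. If the whole trajectory is to be approximated, as in the usual proof by averaging, the Lipschitz constant must instead grow at least like a power of $1/\epsilon$.
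\end{abstract}

\section{Introduction}

A residual network (ResNet) \cite{HZRS16} of width $N$ and depth $L$ sends an input $\xi\in\R^N$ to the last term of the recursion
\begin{equation}\label{eq:resnet}
x^{(l+1)}=x^{(l)}+f^{(l)}(x^{(l)})\quad(l=0,\ldots,L-1),\qquad x^{(0)}=\xi .
\end{equation}
When the increments are small, this is an Euler scheme for
\begin{equation}\label{eq:ode}
x'(t)=f(x(t),t)\quad(0\le t\le T),\qquad x(0)=\xi ,
\end{equation}
and the map $\xi\mapsto x(T)$ is called an ODENet \cite{CRBD18}. A standard choice of vector field has one neuron for each coordinate:
\begin{equation}\label{eq:h}
h(x,t)=\alpha(t)\odot\bs(\beta(t)x+\gamma(t)).
\end{equation}
Here $\odot$ is the componentwise product, and $\bs$ applies an activation function $\sigma:\R\to\R$ to each component.

Universal approximation by ODENets was proved in $L^p$ in \cite{LLS23,RBZ23}, and in the sup-norm, for diffeomorphisms and wide vector fields, in \cite{TTIIO20}. Kimura, Matsui and Mizuno \cite{KMM24} showed that the fields \eqref{eq:h} suffice to approximate the ODENet of any Lipschitz field $f$ in the sup-norm. They approximate $f$ by a long sum of neurons and switch rapidly between the summands. The size of the resulting field $h$ is governed by the total weight of the sum. For a general Lipschitz $f$, the available bounds on this weight are powers of $1/\epsilon$ with exponent about $N/2$, where $\epsilon$ is the error (cf.\ \cite{Bach17}).

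Several quantitative results are known. The number of switches is estimated in \cite{Ela25,GRB26,RBZ23}. The time needed when the weights are bounded is studied in \cite{LLS23} and by Cheng, Li, Lin and Shen \cite{CLLS26}, whose work is closest to ours. They describe this time as a distance between diffeomorphisms. For ReLU in dimension one, it is governed by the total variation of the logarithm of the derivative. E, Ma and Wu \cite{EMW22} bound the Rademacher complexity of ReLU flows on $n$ points by $n^{-1/2}$ times a norm that is exponential in the weights. Such a bound obstructs approximation with small weights when $N\ge3$, but not when $N=2$. We know of no earlier upper bound better than a power of $1/\epsilon$ for general Lipschitz fields at width $N$.

In this paper, we show that for $N\ge2$ the optimal order of $T\Lip(h)$ is $N\log(1/\epsilon)$, for every activation function admitted in \cite{KMM24}. Thus the Lipschitz constant cannot stay bounded, but it can be exponentially smaller than the averaging construction suggests. We also show that a construction that follows the whole trajectory, as those of \cite{Ela25,KMM24} do, cannot achieve this order.

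The upper bound starts from the fact that a large shear is conjugate to a tiny one by a linear map of logarithmic cost. This is the familiar mechanism of distortion in groups (cf.\ \cite{CF06}). To reduce a general flow to a bounded number of such operations, we adapt four classical devices: Klee's exchange of coordinates \cite{Klee55}, commutators with a displacement (cf.\ \cite{BIP08}), Kolmogorov's shifted staircases \cite{Kol57}, and the Reed--Solomon code \cite{RS60}. The lower bound applies the sampling method of Maurey and Barron \cite{Bar93} along the layers, with a variance reduction in the spirit of Makovoz \cite{Mak96}.

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} states the results. Section~\ref{sec4} contains the lemmas for both bounds. The proofs are completed in Section~\ref{sec5}.

\section{ODENet and Lipschitz cost}\label{sec2}

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $B_\rho$ for the closed ball of radius $\rho$ about $0$. For a field $f(x,t)$, $\Lip(f)$ is the supremum over $t$ of the Lipschitz constant of $f(\cdot,t)$ on $\R^N$. We fix $T>0$ and a non-empty compact set $D\subset\R^N$, and we assume throughout that
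\[
\sigma:\R\to\R\ \text{ is Lipschitz and not affine.}
\]
A Lipschitz polynomial is affine, so by \cite{LLPS93} this is exactly the hypothesis of \cite{KMM24}.

Let $\F$ be the set of continuous $f:\R^N\times[0,T]\to\R^N$ with $\Lip(f)<\infty$. Let $\h\subset\F$ consist of the fields \eqref{eq:h} with continuous $\alpha,\gamma:[0,T]\to\R^N$ and $\beta:[0,T]\to\R^{N\times N}$. The solution of \eqref{eq:ode} is denoted by $S_f(t)\xi$. A ResNet is a map $\Phi:\xi\mapsto x^{(L)}$ given by \eqref{eq:resnet} with $f^{(l)}(x)=\alpha_l\odot\bs(\beta_lx+\gamma_l)$ and any depth $L$.

\begin{definition}[Lipschitz cost]
The cost of the ODENet $S_h(T)$, $h\in\h$, is $T\Lip(h)$. The cost of a ResNet is $\sum_l\Lip(f^{(l)})$. For $f\in\F$, we denote by $\Lambda^{\rm ode}(f,\epsilon)$ and $\Lambda^{\rm res}(f,\epsilon)$ the infimum of the costs of those ODENets and ResNets, respectively, whose distance from $S_f(T)$ in $C^0(D;\R^N)$ is less than $\epsilon$.
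\end{definition}

The Euler scheme converges uniformly on $D$ (see, e.g., \cite[Section 5.5]{KMM24}). Hence, for $h\in\h$ and $0<t\le T$,
\begin{equation}\label{eq:euler}
S_h(t)\text{ is a uniform limit on $D$ of ResNets of cost at most }t\Lip(h).
\end{equation}
In particular, $\Lambda^{\rm res}\le\Lambda^{\rm ode}$.

Let $\A$ be the set of autonomous fields $a(x)=\alpha\odot\bs(\beta x+\gamma)$ with $\Lip(a)\le1$. It is symmetric and contains every constant field.

\begin{definition}[Length]
A word of length $\sum_jt_j$ is a map $S_{a_m}(t_m)\circ\cdots\circ S_{a_1}(t_1)$ with $a_j\in\A$ and $t_j>0$. For a map $G$ and a compact set $K$, $\len(G;K)$ is the infimum of all $\Lambda$ such that $G$ is a uniform limit on $K$ of words of length at most $\Lambda$.

For a field $g$, $[g]_\rho$ is the infimum of all $\Lambda$ such that $g$ is a uniform limit on $B_\rho$ of finite sums $\sum_jt_ja_j$ with $a_j\in\A$, $t_j>0$ and $\sum_jt_j\le\Lambda$.
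\end{definition}

The seminorm $[\,\cdot\,]_\rho$ vanishes on constants and is lower semicontinuous under uniform convergence.

Our constructions depend on a parameter $\eta\to+0$. The constants in $O(\cdot)$ may depend on all the fixed data, including $N$. A constant written as $C(\sigma,q)$ depends only on its arguments.

\begin{definition}[Tame and admissible families]
Let $q\ge1$. A smooth map $g=g_\eta$ on a Euclidean space is $q$-tame if $|g(0)|=O(\eta^{-q})$ and $\sup|\partial^\kappa g|=O(\eta^{-q|\kappa|})$ for each multi-index $\kappa\ne0$. A matrix function $M=M_\eta$ is $q$-admissible if either $|M-I|\le1/2$ everywhere, or $M$ is everywhere diagonal with diagonal entries in $[\eta^q,\eta^{-q}]$.
\end{definition}

By the chain rule, a composition of a $q$-tame and a $q'$-tame map is $(q+q')$-tame. A \emph{shear} is a map $(y,v)\mapsto(y+g(v),v)$, for any splitting of the coordinates into two groups.

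\section{Main theorems}\label{sec3}

\begin{theorem}[Upper bound]\label{th:upper}
There is a constant $C_\sigma$, depending only on $\sigma$, such that for all $N\ge2$ and $f\in\F$,
\[
\limsup_{\epsilon\to+0}\frac{\Lambda^{\rm ode}(f,\epsilon)}{\log(1/\epsilon)}\le C_\sigma N\,(1+T\Lip(f)).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{th:lower}
Let $N\ge2$, and let $D$ have an interior point. For an integer $1\le r\le N/2$, put
\[
\mu=\frac{N(N+1)}{(2N+1)\,r}>1 .
\]
There is an autonomous, compactly supported $C^r$ field $f$ with $T\Lip(f)\le1$ such that, for every $\sigma$,
\[
\liminf_{\epsilon\to+0}\frac{\Lambda^{\rm res}(f,\epsilon)}{\log(1/\epsilon)}\ge\mu-1 .
\]
This remains true if the error is measured in $L^1(D;\R^N)$.
\end{theorem}

\begin{remark}
For $r=1$ we have $\mu-1=(N^2-N-1)/(2N+1)\ge N/10$. So, among fields with $T\Lip(f)\le1$, the worst coefficient of $\log(1/\epsilon)$ lies between $N/10$ and $2C_\sigma N$. This holds for ODENet and ResNet, in the sup-norm and in every $L^p$-norm. How small $\epsilon$ must be may depend on $N$.

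Some limit on $r$ is necessary. If $f$ has continuous $x$-derivatives up to order $\lfloor N/2\rfloor+3$, then the cost stays bounded, by Lemma~\ref{lem:split} and Theorem~\ref{th:ridge}.
\end{remark}

The proof in \cite{KMM24} approximates $S_f(t)$ at all times. This requirement is exponentially more expensive.

\begin{theorem}[Approximation of trajectories]\label{th:track}
Let $D$, $f$ and $\mu$ be as in Theorem~\ref{th:lower}, and let $0<\theta<1-1/\mu$. For all sufficiently small $\epsilon$, every $h\in\h$ with
\[
\|S_f(t)-S_h(t)\|_{L^1(D;\R^N)}<\epsilon\quad(0\le t\le T)
\]
satisfies $\Lip(h)>\epsilon^{-\theta}$.
\end{theorem}

For ReLU we also obtain the optimal size of the parameters, including the bias.

\begin{corollary}\label{cor:relu}
Let $N\ge2$, $\sigma(u)=\max\{0,u\}$ and $f\in\F$. There are $h\in\h$ with $\|S_f(T)-S_h(T)\|_{C^0(D;\R^N)}<\epsilon$ and
\[
\max_{0\le t\le T}\big(|\alpha(t)|+|\beta(t)|+|\gamma(t)|\big)=O\big(\sqrt{\log(1/\epsilon)}\big)\quad(\epsilon\to+0).
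\]
For the field of Theorem~\ref{th:lower}, this order is optimal.
\end{corollary}

Both main bounds need $N\ge2$. In dimension one, the answer depends on $\sigma$. Part (i) below uses the total variation argument of \cite{CLLS26,LLS23}.

\begin{proposition}\label{prop:1d}
Let $N=1$ and $D=[-1,1]$.
\begin{itemize}
\item[(i)] If $\sigma'$ has bounded variation, then $\Lambda^{\rm ode}(f,\epsilon)\ge\epsilon^{-1+o(1)}$ for some $f\in\F$.
\item[(ii)] There is a $\sigma$ for which $\Lambda^{\rm ode}(f,\epsilon)\le2T\Lip(f)$ for all $f\in\F$ and $\epsilon>0$.
\end{itemize}
\end{proposition}

\section{Preliminary results}\label{sec4}

The first five results serve the upper bound, and the last two serve the lower bound.

\begin{lemma}\label{lem:len}
\begin{itemize}
\item[(i)] $\len(G_2\circ G_1;K)\le\len(G_1;K)+\len(G_2;G_1(K))$.
\item[(ii)] The length is invariant under a change of variables by a dilation $x\mapsto\lambda x$ or a permutation of coordinates. It does not increase when $G$ is replaced by $G\times\id$ in a higher dimension.
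\item[(iii)] A word of length $\Lambda$ is an ODENet $S_h(T)$, $h\in\h$, of cost at most $2\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
A word of length $\Lambda$ is $e^\Lambda$-Lipschitz on $\R^N$, which gives (i). The set $\A$ is preserved by $a\mapsto\lambda a(\cdot/\lambda)$, by permutations, and by padding the weights with zeros, which gives (ii).

For (iii), let $a_j$ have the weights $\alpha_j,\beta_j,\gamma_j$. Take disjoint closed intervals $I_1<\cdots<I_m$ in $(0,T)$ with $|I_j|=3Tt_j/(4\Lambda)$. Take continuous functions $0\le\varphi_j\le2\Lambda/T$ supported in $I_j$ with integral $t_j$. Put $\alpha=\sum_j\varphi_j\alpha_j$. Let $(\beta,\gamma)$ equal $(\beta_j,\gamma_j)$ on $I_j$, interpolate linearly in the gaps, and extend by constants at the ends.
\end{proof}

The next lemma is the averaging argument of \cite{KMM24}, with the length recorded.

\begin{lemma}\label{lem:split}
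Let $g:\R^N\times[0,1]\to\R^N$ be continuous with $\Lip(g)<\infty$. Suppose that $S_g(t)K$ lies in the interior of $B_\rho$ for $0\le t\le1$. Then
\[
\len(S_g(1);K)\le\sup_t\,[g(\cdot,t)]_\rho .
\]
Moreover, $\len(e^A;K)\le2|A|$ for every matrix $A$ and every compact set $K$.
\end{lemma}

\begin{proof}
Let $\Lambda$ exceed the supremum. On $B_\rho\times[0,1]$, the field $g$ is a uniform limit of fields that are piecewise constant in $t$, with values $\sum_jt_ja_j$, $\sum_jt_j\le\Lambda$. Their flows converge uniformly on $K$ by Gronwall's inequality. The time-$\tau$ map of $\sum_jt_ja_j$ is the locally uniform limit of
\[
\big(S_{a_m}(t_m\tau/k)\circ\cdots\circ S_{a_1}(t_1\tau/k)\big)^k\quad(k\to\infty),
\]
because the error of one step is $O(k^{-2})$. These words have length at most $\tau\Lambda$, which proves the first claim.

For the second, let $A\ne0$ and choose a point $u$ of differentiability with $|\sigma'(u)|\ge\Lip(\sigma)/2$. The fields
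\[
a_\delta(x)=\frac{\bs(\delta Ax+(u,\ldots,u))}{\delta|A|\Lip(\sigma)}
\]
belong to $\A$. As $\delta\to+0$, $a_\delta-a_\delta(0)$ tends to $\sigma'(u)Ax/(|A|\Lip(\sigma))$ locally uniformly. Hence $[Ax]_\rho\le2|A|$ for all $\rho$.
\end{proof}

\begin{theorem}[cf.\ \cite{SM17}]\label{th:ridge}
Let $k_0=\lfloor N/2\rfloor+3$. For $g\in C^{k_0}(\R^N;\R^N)$ and $\rho>0$,
\[
[g]_\rho\le C(N,\sigma)\max_{1\le|\kappa|\le k_0}\rho^{|\kappa|-1}\sup_{B_{2\rho}}|\partial^\kappa g| .
\]
\end{theorem}

This follows from the ridgelet reconstruction formula. Appendix~\ref{app} contains a proof.

\begin{lemma}[Affine couplings]\label{lem:coupling}
Let $1\le d<N$, and let $G(y,v)=(M(v)y+g(v),v)$ on $\R^d\times\R^{N-d}$. Suppose that $M$ and $g$ are $q$-tame and that $M$ is $q$-admissible. Then, for small $\eta$,
\[
\len(G;B_{\eta^{-q}})\le C(\sigma,q)\,N\log(1/\eta).
\]
\end{lemma}

\begin{proof}
By an elementary step we mean one of the maps
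\[
y_i\mapsto e^{b(v)}y_i,\qquad y_i\mapsto y_i+b(v)y_j\quad(i\ne j),\qquad\text{where }|b|\le1 .
\]
In the diagonal case, $y\mapsto My$ is a product of $dk$ elementary steps, where $k=\lceil q\log(1/\eta)\rceil$ and $b=k^{-1}\log M_{ii}$. If $|M-I|\le1/2$, the leading principal minors of $M$ are positive. Gaussian elimination, followed by a subdivision of each factor, then gives $O(1)$ elementary steps in which $b$ is a fixed smooth function of $M$. In both cases the functions $b$ are $2q$-tame. For initial points in $B_{\eta^{-q}}$, we have $|y|\le\rho:=\eta^{-2q}$ between the steps.

Put $\bar y=y/\rho$. The identities
\[
e^b\bar y_i=\exp\big(\log(\bar y_i+2)+b\big)-2e^b,\qquad
\bar y_i+b\bar y_j=\bar y_i+\tfrac12(\bar y_j+b)^2-\tfrac12\bar y_j^2-\tfrac12b^2
\]
express each step as a composition of at most three shears $y\mapsto y+\tilde g(v)$ and two maps from the list
\[
t\mapsto\log(t+2)\text{ on }[-1,1],\qquad t\mapsto e^t\text{ on }[-1,3],\qquad
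(t,t')\mapsto(t\pm\tfrac12t'^2,t')\text{ on }[-3,3]^2,
\]
acting on coordinates of $\bar y$. Each listed map is the restriction of the time-one map of a smooth, compactly supported, time-dependent field on $\R$ or $\R^2$; use the linear homotopy from the identity. Its length is therefore at most $C(\sigma)$, by Lemma~\ref{lem:split} and Theorem~\ref{th:ridge}.

Adding the last shear $y\mapsto y+g(v)$, we obtain a factorization of $G$ with $O(\log(1/\eta))$ factors. All its shears are $4q$-tame, and all intermediate points lie in the interior of $B_{\eta^{-4q}}$.

Let $\lambda=\eta^{-9qk_0}$ and $E(y,v)=(y/\lambda,v)$. We write $G=E^{-1}\circ(EGE^{-1})\circ E$ and conjugate every factor by $E$. There are three contributions to the length.
\begin{itemize}
\item A shear becomes the time-one map of the field $(\tilde g(v)/\lambda,0)$, whose relevant trajectories are segments inside $B_{\eta^{-4q}}$. By Lemma~\ref{lem:split} and Theorem~\ref{th:ridge}, its length is $O(\eta^{-8qk_0}/\lambda)$. The shears contribute $o(1)$ in total.
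\item A listed map is only rescaled, so its length is still at most $C(\sigma)$ by Lemma~\ref{lem:len}(ii). These maps contribute at most $2C(\sigma)dq\log(1/\eta)+O(1)$.
\item Each of $E$ and $E^{-1}$ has length at most $2\log\lambda=18qk_0\log(1/\eta)$.
\end{itemize}
Since $k_0\le2N$, Lemma~\ref{lem:len}(i) completes the proof.
\end{proof}

A nonlinear map of $d$ coordinates is equally cheap if it ignores $d$ other coordinates, which can then serve as working space.

\begin{lemma}[Exchange of coordinates]\label{lem:klee}
Let $G(s,y,z)=(U(s,z),y,z)$ on $\R^d\times\R^d\times\R^{N-2d}$, where $U(\cdot,z)$ is a diffeomorphism of $\R^d$ with inverse $V(\cdot,z)$. Suppose that $U$ and $V$ are $q$-tame and that $\partial_sU$ is $q$-admissible. Then, for small $\eta$, some word of length at most $C(\sigma,q)N\log(1/\eta)$ is within $\eta^q$ of $G$ on $B_{\eta^{-q}}$.
\end{lemma}

\begin{proof}
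We omit $z$, which never changes. Put $\delta=\eta^{8q}$ and $X=U(s)+\delta\,\partial_sU(s)y$. Consider the composition
\[
(s,y)\mapsto(s,\delta y)\mapsto(s,X)\mapsto(s-V(X),X)\mapsto(X,V(X)-s)\mapsto\Big(X,\frac{V(X)-s}{\delta}\Big).
\]
The first and last maps are linear, with length at most $2\log(1/\delta)$. The fourth is a rotation, with length at most $\pi$. Lemma~\ref{lem:coupling}, with $3q$ in place of $q$, applies to the second and third.

On $B_{\eta^{-q}}$ we have $X-U(s)=O(\delta\eta^{-2q})$. The second derivatives of $V$ are $O(\eta^{-2q})$, so Taylor's formula gives $V(X)-s=\delta y+O(\delta^2\eta^{-6q})$. The composition is thus within $O(\eta^{2q})$ of $G$, and we approximate it by a word.
\end{proof}

We turn to the lower bound. Put
\[
p=2-\frac1{N+1}.
\]
The strict inequality $p<2$ is what allows us to include $N=2$.

\begin{lemma}[Counting ResNets]\label{lem:count}
Let $\xi_1,\ldots,\xi_n\in B_1$, $\ell=\log n$ and $\delta=(\ell^4/n)^{1/p}$, where $n$ is large in terms of $N$. There is a set $\Y\subset(\R^N)^n$, independent of $\sigma$, with $\log\#\Y\le C(N)n/\ell$ and the following property. If $\Lambda\le\ell$ and $\Phi$ is a ResNet of cost less than $\Lambda$, then some $Y\in\Y$ satisfies
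\[
\frac1n\sum_{\nu=1}^n\big|e^{-\Lambda}(\Phi(\xi_\nu)-\Phi(0))-Y_\nu\big|^2\le25N\delta^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.} Choose $\lambda_l>\Lip(f^{(l)})$ with sum $\Lambda$, and put $\Lambda_l=\sum_{k<l}\lambda_k$. Let $o_l$ be the $l$-th state for the input $0$. The variables $y_l=e^{-\Lambda_l}(x^{(l)}-o_l)$ satisfy
\[
y_{l+1}=G_l(y_l):=e^{-\lambda_l}(y_l+v_l(y_l)),\qquad
v_l(y)=e^{-\Lambda_l}\big(f^{(l)}(o_l+e^{\Lambda_l}y)-f^{(l)}(o_l)\big).
\]
Here $v_l(0)=0$ and $\Lip(v_l)\le\lambda_l$. Each component of $v_l$ is a ridge function, that is, a function $g(\theta\cdot y)$ with $|\theta|=1$. Each $G_l$ is $1$-Lipschitz, maps $B_1$ into itself, and moves points of $B_1$ by at most $2\lambda_l$. The composition of all $G_l$ is $e^{-\Lambda}(\Phi-\Phi(0))$.

\emph{Step 2: grouping.} Divide the layers into consecutive groups. Each group starts with one layer and is extended as long as its sum of $\lambda_l$ stays at most $\delta/\ell$. Two consecutive groups have a sum greater than $\delta/\ell$, so the number $J$ of groups is at most $J_0:=3\ell^2/\delta$.

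Let the $j$-th group consist of $l',\ldots,l''$, with sum $\bar\lambda_j$ and composition $H_j$. Unrolling the recursion and replacing each $y_l$ by $y=y_{l'}$ gives
\begin{equation}\label{eq:group}
|H_j(y)-y-w_j(y)|\le2\bar\lambda_j\delta/\ell\quad(y\in B_1),
\end{equation}
where
\[
w_j(y)=(e^{-\bar\lambda_j}-1)y+\sum_{l=l'}^{l''}e^{-(\lambda_l+\cdots+\lambda_{l''})}v_l(y).
\]
Indeed, the error is zero for a group with one layer, and at most $2\bar\lambda_j^2$ otherwise. We have $|w_j|\le2\ell$ on $B_1$. Each component of $w_j$ is a sum of ridge functions whose Lipschitz constants add up to at most $2\bar\lambda_j$.

\emph{Step 3: sampling.} Put
\[
\varrho=\delta^{1/(N+1)},\qquad\Delta=\delta^p/\ell,\qquad m_j=\lceil4\bar\lambda_j/\Delta\rceil .
\]
Then $\sum_jm_j\le M_0:=7\ell^2\delta^{-p}$. Write a component of $w_j$ as $w(y)=\sum_kg_k(\theta_k\cdot y)$, and choose positive numbers $a_k\ge\Lip(g_k)$ with sum $m_j\Delta/2$. Draw $k$ with probability proportional to $a_k$, draw $b$ uniformly from $[-1,1]$, and draw a sign $\varsigma$ with conditional mean $g_k'(b)/a_k$. For $y,z\in B_1$, the random function $\phi(y)=\varsigma\,\mathbf 1_{\{\theta_k\cdot y>b\}}$ satisfies
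\begin{equation}\label{eq:sample}
\E[\phi(y)-\phi(z)]=\frac{w(y)-w(z)}{m_j\Delta},\qquad
\E|\phi(y)-\phi(z)|^2\le\frac{|y-z|}2 .
\end{equation}
Let the corresponding component of a random field $W_j$ be $\Delta$ times a sum of $m_j$ copies of $\phi$. All copies, for all components and all $j$, are independent.

Fix a set $Z\subset B_1$ with $\#Z\le(3/\varrho)^N$ and a map $\pi:B_1\to Z$ with $|y-\pi y|\le\varrho$. For $z\in Z$, let $\bar w_j(z)$ be a point of the lattice $(\delta/(J_0\sqrt N))\Z^N$ nearest to $w_j(z)$. Let $\Pi$ be the nearest-point projection onto $B_1$. Starting from each $\xi_\nu$, run the scheme
\begin{equation}\label{eq:scheme}
\hat y\ \longmapsto\ \Pi\big(\hat y+\bar w_j(\pi\hat y)+W_j(\hat y)-W_j(\pi\hat y)\big)\qquad(j=1,\ldots,J).
\end{equation}

Condition on the earlier steps. By \eqref{eq:group} and \eqref{eq:sample}, the argument of $\Pi$ has mean within $b_j:=2\bar\lambda_j\delta/\ell+\delta/J_0$ of $H_j(\hat y)$, and variance at most $V_j:=N\Delta^2m_j\varrho/2$. Both $H_j$ and $\Pi$ are $1$-Lipschitz. Hence the root mean square error $E_j$ after $j$ steps satisfies $E_j^2\le(E_{j-1}+b_j)^2+V_j$. By induction,
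\[
E_J\le\sum_jb_j+\Big(\sum_jV_j\Big)^{1/2}\le3\delta+\sqrt{7N/2}\,\delta\le5\sqrt N\delta ,
\]
where we used $\delta^p\varrho=\delta^2$. Averaging over $\nu$, we find an outcome $Y$ with the required accuracy.

\emph{Step 4: counting.} Let $\Y$ be the set of all outcomes of \eqref{eq:scheme}, for all networks, all $\Lambda$ and all $\sigma$. An outcome is determined by the following choices.
\begin{itemize}
\item The sequence $(m_j)$, for which there are at most $2^{M_0}$ possibilities.
\item The values $\bar w_j(z)$. There are at most $J_0(3/\varrho)^N=3^{N+1}\ell^2\delta^{-p}$ of them, each with at most $n^{C(N)}$ possibilities.
\item For each of at most $NM_0$ functions $\phi$, its values at the $2n$ points $\hat y,\pi\hat y$ of the current step. These points are fixed by the earlier choices. Half-spaces have VC dimension $N+1$, so Sauer's lemma leaves at most $2(2n+1)^{N+1}$ possibilities.
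\end{itemize}
Therefore $\log\#\Y\le C(N)\ell^3\delta^{-p}=C(N)n/\ell$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $\xi_1,\ldots,\xi_n\in B_1$, with $n$ large in terms of $N$. There are signs $\omega_1,\ldots,\omega_n$, independent of $\sigma$, with the following property. If $0<\epsilon\le1$ and a ResNet $\Phi$ satisfies
\[
\omega_\nu\,e_1\cdot(\Phi(\xi_\nu)-\xi_\nu)\ge\epsilon
\]
for at least $15n/16$ indices $\nu$, then its cost is at least
\[
p^{-1}\log n-4\log\log n-\log(1/\epsilon)-C(N).
\]
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:count}. Consider the sign vectors of
\[
\big(u+e_1\cdot(e^\Lambda Y_\nu-\xi_\nu)\big)_{\nu=1}^n\qquad(u\in\R,\ Y\in\Y,\ \Lambda\in\Z\cap[1,\ell]),
\]
where $0$ counts as positive. There are at most $(n+1)\ell\,\#\Y=e^{o(n)}$ of them. By Hoeffding's inequality, a uniformly random sign vector agrees with a given one in at least $7n/8$ places with probability at most $e^{-n/4}$. So we can fix $\omega$ that has no such agreement with any of them.

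Let $\Lambda$ be the least integer greater than the cost of $\Phi$. If $\Lambda>\ell$, the claim is clear. Otherwise, Lemma~\ref{lem:count} and Markov's inequality give $Y\in\Y$ with
\[
|\Phi(\xi_\nu)-\Phi(0)-e^\Lambda Y_\nu|\le20\sqrt N\delta e^\Lambda
\]
for at least $15n/16$ indices. If the right side were less than $\epsilon$, the sign vector with $u=e_1\cdot\Phi(0)$ would agree with $\omega$ in at least $7n/8$ places. Hence $e^\Lambda\ge\epsilon/(20\sqrt N\delta)$, and the claim follows.
\end{proof}

\section{Proofs of the main theorems}\label{sec5}

The proof of Theorem~\ref{th:upper} has three steps. We first reduce to a map that moves one block of coordinates. Lemma~\ref{lem:klee} does not apply to it, since it depends on all the coordinates. We then construct four cheap substitutes, each accurate on a part of the space. Finally, we combine them in such a way that their errors elsewhere cancel.

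\subsection{Reduction to one block of coordinates}\label{ss:reduce}

Divide $[0,T]$ into $m_0=\lfloor5T\Lip(f)\rfloor+1$ equal intervals. By Gronwall's inequality, the flow over each has the form $\id+g$ with $\Lip(g)\le e^{1/5}-1<1/4$.

Put $d=\max\{1,\lfloor N/4\rfloor\}$, and divide the coordinates into at most seven blocks of size at most $d$. Let $P_i$ be the orthogonal projection onto the first $i$ blocks, and put $F_i=\id+P_ig$. Then $\Lip(F_i^{-1})\le4/3$ and
\[
F_i\circ F_{i-1}^{-1}=\id+(P_i-P_{i-1})\,g\circ F_{i-1}^{-1}.
\]
Thus $S_f(T)$ is a composition of at most $7m_0$ maps which, up to the order of the coordinates, have the form
\begin{equation}\label{eq:block}
G(s,v)=(s+u(s,v),v),\qquad(s,v)\in\R^d\times\R^{N-d},\quad\Lip(u)<1/3 .
\end{equation}

Fix such a map and a ball $K$. Compose $u$ with the nearest-point projection onto $K$, multiply by a slowly varying cut-off function, and mollify at scale $\eta$. This gives a smooth $u_\eta$ with $\Lip(u_\eta)\le1/3$ and $u_\eta-u=O(\eta)$ on $K$. It is supported in a ball $B_R\supset K$ independent of $\eta$. Put
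\[
\psi_v(s)=s+u_\eta(s,v).
\]
Each $\psi_v$ is a diffeomorphism that equals the identity for $|s|\ge R$. The maps $(s,v)\mapsto\psi_v^{\pm1}(s)$ are $2$-Lipschitz. They are also $1$-tame: after conjugation by the dilation $x\mapsto x/\eta$, their derivatives of each positive order are bounded uniformly in $\eta$.

\subsection{Construction of the four substitutes}

\begin{lemma}\label{lem:four}
There are $1$-tame functions $\chi_c(v)\ge0$ with sum $1$, and diffeomorphisms $\Psi_c(s,v)=(\Psi_{c,v}(s),v)$, where $c=0,1,2,3$, with the following properties for small $\eta$.
\begin{itemize}
\item[(a)] Each of $\Psi_c$ and $\Psi_c^{-1}$ is a composition of at most five $3$-tame maps. Each of these is a shear or satisfies the hypotheses of Lemma~\ref{lem:klee} with $q=3$.
\item[(b)] If $|v|\le R$ and $\chi_c(v)\ne0$, then $\Psi_{c,v}=\psi_{v'}$ on $\{|s|\le5R\}$ for some $v'$ with $|v'-v|=O(\eta)$, uniformly in $v$.
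\end{itemize}
\end{lemma}

\begin{proof}
Call $t\in\R$ \emph{$c$-bad} if $t/\eta-c/4\in\Z+[0,1/8]$. A number is $c$-bad for at most one $c$. Let $\vartheta\ge0$ be smooth and $1$-periodic, with mean $1$ and support in $\Z+[0,1/8]$. The staircase
\[
\tau_c(t)=\eta\int_0^{t/\eta-c/4}\vartheta(t')\,dt'
\]
is nondecreasing and satisfies $|\tau_c(t)-t|\le2\eta$. Its value lies in $\eta\Z$ unless $t$ is $c$-bad.

Call $w\in\R^m$ \emph{$c$-good} if at most $m/4$ of its coordinates are $c$-bad. Every $w$ is $c$-good for some $c$. In the variable $w/\eta$, the four sets of good points form a fixed open cover of $\R^m/\Z^m$. Let $(\chi_c)$ be a smooth partition of unity subordinate to it. As functions of $w$, the $\chi_c$ are $1$-tame.

\emph{Case $N=2,3$.} Here $d=1$. Write $v=(y,z)$ with $y\in\R$, and take $\chi_c=\chi_c(y)$ with $m=1$. Define
\[
U(s,z)=s+\sum_{j\in\Z}u_\eta(s-6Rj,\,j\eta,\,z),\qquad
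A_c(s,y,z)=\big(s+6R\tau_c(y)/\eta,\,y,\,z\big).
\]
At each point at most one summand is nonzero. So $\widetilde U(s,y,z)=(U(s,z),y,z)$ and its inverse satisfy the hypotheses of Lemma~\ref{lem:klee}. Put $\Psi_c=A_c^{-1}\circ\widetilde U\circ A_c$. If $\chi_c(y)\ne0$, then $\tau_c(y)=j\eta$ for an integer $j$, and (b) holds with $v'=(j\eta,z)$.

\emph{Case $N\ge4$.} Write $v=(y,w,z)\in\R^d\times\R^{2d}\times\R^{N-4d}$, and take $\chi_c=\chi_c(w)$ with $m=2d$. We store a copy of $y$ in the fine scale of $w$, so that $y$ can serve as working space.

The function $\tilde\tau_c=(1-\eta)\tau_c+\eta\,\id$ is a diffeomorphism of $\R$ with $\eta\le\tilde\tau_c'=O(1)$ and $|\tilde\tau_c-\tau_c|\le2\eta^2$. Its $k$-th derivative is $O(\eta^{1-k})$, and that of its inverse is $O(\eta^{2-3k})$. Let $P$ be a $2d\times d$ Vandermonde matrix with distinct nodes, scaled so that $|Py|\le1/8$ for $|y|\le R$. Any $d$ rows of $P$ are linearly independent. Let $A_c$ be the diffeomorphism that replaces $w$ by
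\[
W=\tilde\tau_c(w)+\eta Py ,
\]
where $\tilde\tau_c$ acts componentwise. It is a map as in Lemma~\ref{lem:klee}, with working space $(s,y)\in\R^{2d}$ and diagonal derivative, followed by a shear. The inverses of these two factors are of the same types.

Let $\Gamma$ be the set of $(y,w)$ such that $|(y,w)|\le R$ and $w$ is $c$-good. We claim that, with a constant $C$ independent of $\eta$,
\begin{equation}\label{eq:decode}
|(y,w)-(y',w')|\le C\big(\eta+|W-W'|/\eta\big)\qquad\text{for }(y,w),(y',w')\in\Gamma .
\end{equation}
The bound for $w-w'$ holds because $W=w+O(\eta)$. The bound for $y-y'$ is trivial if $|W-W'|\ge\eta/4$.

Suppose that $|W-W'|<\eta/4$. For at least $d$ indices $i$, neither $w_i$ nor $w_i'$ is $c$-bad. For each such $i$ there is an integer $j_i$ with
\[
\big|W_i-W_i'-\eta j_i-\eta(P(y-y'))_i\big|\le4\eta^2 .
\]
Then $|j_i|\le\frac14+\frac14+4\eta<1$, so $j_i=0$. Inverting $d$ of these rows of $P$ proves \eqref{eq:decode}.

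Define a decoder, coordinate by coordinate, by
\[
\Theta_i^0(X)=\inf_{(y',w')\in\Gamma}\big\{(y',w')_i+C|X-W'|/\eta\big\}\qquad(X\in\R^{2d}).
\]
It is $O(1/\eta)$-Lipschitz, and $\Theta^0(W)=(y,w)+O(\eta)$ on $\Gamma$ by \eqref{eq:decode}. Its mollification $\Theta$ at scale $\eta^2$ has the same two properties and is $2$-tame. The map
\[
\widetilde U_c(s,y,X,z)=\big(\psi_{(\Theta(X),z)}(s),\,y,\,X,\,z\big)
\]
changes $s$ in a way that does not depend on $y$. It and its inverse satisfy the hypotheses of Lemma~\ref{lem:klee} with $q=3$, because $|\partial_s\psi_v^{\pm1}-I|\le1/2$. Put $\Psi_c=A_c^{-1}\circ\widetilde U_c\circ A_c$. Then (a) holds, and (b) holds with $v'=(\Theta(W),z)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Let $\Sigma_t(s)=s+2Rt\,e_1$. If $|s|\le R$, then $\psi_v$ fixes $\Sigma_{-1}(s)$. Since $\sum_c\chi_c=1$, we obtain
\begin{equation}\label{eq:comm}
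\psi_v(s)=\psi_v\Sigma_1\psi_v^{-1}\Sigma_{-1}(s)
=\Big(\prod_{c=0}^3\psi_v\,\Sigma_{\chi_c(v)}\,\psi_v^{-1}\Big)\Sigma_{-1}(s)\qquad((s,v)\in K),
\end{equation}
where products denote compositions.

Replace $\psi_v$ by $\Psi_{c,v}$ in the $c$-th factor. If $\chi_c(v)=0$, that factor is still the identity, whatever $\Psi_{c,v}$ is. Otherwise Lemma~\ref{lem:four}(b) applies to $\Psi_{c,v}$ and to its inverse. Indeed, $|\Sigma_{-1}(s)|\le3R$, the remaining translations add at most $2R$, and every $\psi_{v'}$ preserves the balls about $0$ of radius at least $R$. The replacement therefore changes \eqref{eq:comm} by $O(\eta)$.

Thus $G$ is within $O(\eta)$ on $K$ of a composition of at most $4\cdot11+1=45$ maps, each of a type listed in Lemma~\ref{lem:four}(a). We apply Lemmas~\ref{lem:coupling} and \ref{lem:klee} with $q=140$. Each map is replaced by a word of length at most $C(\sigma)N\log(1/\eta)$, with error at most $\eta^{140}$ on $B_{\eta^{-140}}$.

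The exact maps are $3$-tame. By induction, after $i\le45$ of them the exact image of $K$ has size $O(\eta^{-3i})$, and the accumulated error is $O(\eta^{140-3i})$. In particular, all points stay in $B_{\eta^{-140}}$. Hence $G$ is within $O(\eta)$ on $K$ of a word of length at most $45C(\sigma)N\log(1/\eta)$.

Do this for each of the maps \eqref{eq:block}, with a ball $K$ that contains the $1$-neighborhoods of all intermediate images of $D$. These maps are $4/3$-Lipschitz, so the total error on $D$ is at most $C'\eta$, with $C'$ independent of $\eta$. Take $\eta=\epsilon/(2C')$. For small $\epsilon$, Lemma~\ref{lem:len}(iii) gives
\[
\Lambda^{\rm ode}(f,\epsilon)\le2\cdot7m_0\cdot45\,C(\sigma)N\log(2C'/\epsilon).
\]
Since $m_0\le5(1+T\Lip(f))$, the theorem follows. \qed

\subsection{Proofs of Theorems \ref{th:lower} and \ref{th:track}}

Conjugation by a translation only changes the biases of a network. We may therefore assume that $0$ is an interior point of $D$. Choose disjoint cubes $Q_k\subset D\cap B_1$ of side $c_0/k^2$, with $c_0>0$ fixed. The cube $Q_k$ contains a grid of
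\[
n_k=\lfloor c_02^{k-1}/k^2\rfloor^N
\]
balls of radius $\rho_k=2^{-k}$, whose centers $\xi_{k,\nu}$ have spacing $2\rho_k$. For large $k$, let $\omega_{k,\nu}$ be the signs that Lemma~\ref{lem:signs} assigns to these centers. Let $\varphi$ be smooth, supported in the open unit ball, and equal to $1$ on $B_{1/2}$. Put
\begin{equation}\label{eq:f}
f(x)=\sum_{k\ge k_1}\frac{\rho_k^r}{k}\sum_{\nu=1}^{n_k}\omega_{k,\nu}\,\varphi\Big(\frac{x-\xi_{k,\nu}}{\rho_k}\Big)e_1 .
\end{equation}
The supports are disjoint, and the $k$-th term has $C^r$-norm $O(1/k)$. Hence $f\in C^r$. We take $k_1\ge4T$ so large that $T\Lip(f)\le1$. For $|\zeta|\le\rho_k/4$ and $0\le t\le T$,
\begin{equation}\label{eq:move}
S_f(t)(\xi_{k,\nu}+\zeta)=\xi_{k,\nu}+\zeta+\frac{t\rho_k^r}{k}\,\omega_{k,\nu}e_1 .
\end{equation}

Suppose that a ResNet $\Phi$ of cost $\Lambda$ satisfies $\|\Phi-S_f(t)\|_{L^1(D;\R^N)}<\epsilon\le1$. Let $k\ge k_1$. The balls $\xi_{k,\nu}+B_{\rho_k/4}$ have total volume at least $k^{-2N}/C_1$, with $C_1$ independent of $k$. So there is $\zeta\in B_{\rho_k/4}$ with
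\[
\frac1{n_k}\sum_\nu\big|(\Phi-S_f(t))(\xi_{k,\nu}+\zeta)\big|\le C_1k^{2N}\epsilon .
\]
At least $15n_k/16$ of the terms are at most $16C_1k^{2N}\epsilon$. The ResNet $x\mapsto\Phi(x+\zeta)-\zeta$ also has cost $\Lambda$. By \eqref{eq:move}, it satisfies the hypothesis of Lemma~\ref{lem:signs} whenever
\[
t\,2^{-kr}/k\ge(16C_1k^{2N}+1)\,\epsilon .
\]
Take the largest such $k$. As $t/\epsilon\to\infty$, we have $\log n_k=(N/r+o(1))\log(t/\epsilon)$. Since $N/(pr)=\mu$, Lemma~\ref{lem:signs} yields
\begin{equation}\label{eq:main}
\Lambda\ge(\mu-o(1))\log\frac t\epsilon-\log\frac1\epsilon\qquad(t/\epsilon\to\infty),
\end{equation}
uniformly in $\Phi$. The choice $t=T$ proves Theorem~\ref{th:lower} in $L^1$, and hence in $C^0$.

For Theorem~\ref{th:track}, suppose that $\Lip(h)\le\epsilon^{-\theta}$, and take $t=\epsilon^\theta$. By \eqref{eq:euler}, there is a ResNet of cost at most $1$ to which \eqref{eq:main} applies. This gives
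\[
1\ge\big(\mu(1-\theta)-1-o(1)\big)\log(1/\epsilon).
\]
Since $\mu(1-\theta)>1$, this is false for small $\epsilon$. \qed

\subsection{Proof of Corollary \ref{cor:relu}}

The optimality follows from $\Lip(h)\le\max_t|\alpha(t)||\beta(t)|$.

For the upper bound, take $h$ from Theorem~\ref{th:upper} with error less than $\epsilon/2$ and cost $\Lambda=O(\log(1/\epsilon))$. Fix $\xi_0\in D$, and put $o(t)=S_h(t)\xi_0$ and $\lambda=2e^\Lambda(1+\operatorname{diam}D)$. For inputs in $D$, the variable $y=(x-o(t))/\lambda$ stays in $B_{1/2}$ and solves $y'=g(y,t)$. At each time,
\[
g_i(y,t)=a_i\big(\sigma(\theta_i\cdot y+c_i)-\sigma(c_i)\big),\qquad|\theta_i|=1,\quad|a_i|\le\Lambda/T .
\]
Replacing $c_i$ by its nearest point in $[-1,1]$ does not change $g_i$ on $B_1$.

Let $\A_1$ be the set of fields $\alpha\odot\bs(\beta x+\gamma)$ in which all entries of $\alpha,\beta,\gamma$ lie in $[-1,1]$. On $B_1$, the field $g(\cdot,t)$ is $\Lambda/T$ times a sum of two elements of $\A_1$. The fields $\pm x=\pm\bs(x)\mp\bs(-x)$ are also sums of two elements, and $\A_1$ contains the constant fields of norm at most $1$.

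Now $S_h(T)$ is composed of the translation by $-\xi_0$, the dilation by $1/\lambda$, the flow of $g$, the dilation by $\lambda$, and the translation by $o(T)=O(1)$. The first part of the proof of Lemma~\ref{lem:split} applies with $\A_1$ in place of $\A$. It approximates $S_h(T)$ within $\epsilon/2$ on $D$ by a word in $\A_1$ of length $O(\log(1/\epsilon))$.

The proof of Lemma~\ref{lem:len}(iii) turns this word into continuous weights with $\beta,\gamma=O(1)$ and $\alpha=O(\log(1/\epsilon))$. Finally, multiply $\beta$ and $\gamma$ by $\sqrt{\log(1/\epsilon)}$ and divide $\alpha$ by the same number. The field does not change. \qed

\subsection{Proof of Proposition \ref{prop:1d}}

(i) Use \eqref{eq:f} with $N=r=1$, increasing centers, and $\omega_{k,\nu}=(-1)^\nu$. Let $h\in\h$ have error less than $\epsilon$, and let $k$ be the largest integer with $\epsilon\le T\rho_k/(2k)$. Put $x_\nu(t)=S_h(t)\xi_{k,\nu}$ and $q_\nu=\log(x_{\nu+1}-x_\nu)$.

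The derivative $q_\nu'$ is the mean of $\partial_xh$ over $[x_\nu,x_{\nu+1}]$. Hence
\[
\sum_\nu|q_{\nu+1}'-q_\nu'|\le\operatorname{Var}(\partial_xh(\cdot,t))\le\Lip(h)\frac{\operatorname{Var}(\sigma')}{\Lip(\sigma)} .
\]
At time $0$ all $q_\nu$ are equal. By \eqref{eq:move}, the gaps at time $T$ are alternately at least $(2+T/k)\rho_k$ and at most $(2-T/k)\rho_k$. So $|q_{\nu+1}(T)-q_\nu(T)|\ge T/k$. Integrating in time, we see that $\Lip(h)$ is at least a constant times $(n_k-2)/k=\epsilon^{-1+o(1)}$.

(ii) Let $(g_j)$ be a dense sequence in the set of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$. Choose a $1$-Lipschitz $\sigma$ with $\sigma(3j+x)-\sigma(3j)=g_j(x)$ for $|x|\le1$. Then $[g]_\rho\le\Lip(g)$ for all $g$ and $\rho$. Apply Lemma~\ref{lem:split} to $Tf(x,Tt)$, and then Lemma~\ref{lem:len}(iii). \qed

\appendix
\section{Proof of Theorem \ref{th:ridge}}\label{app}

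By scaling, we may assume that $\rho=1$. We subtract $g(0)$, cut off, mollify, and treat the components separately. It then suffices to prove $[ue_i]_1\le C\|u\|_{H^{k_0}}$ for smooth real functions $u$ supported in $B_2$.

Since $\sigma$ is real and not a polynomial, its distributional Fourier transform does not vanish on $(0,\infty)$. So there is a complex-valued $\theta\in C_0^\infty(0,\infty)$ with
\[
\int\sigma(z)\hat\theta(z)\,dz=1,\qquad\hat\theta(z)=\int\theta(\zeta)e^{-i\zeta z}\,d\zeta .
\]
Write $u(x)=\int\tilde u(b)e^{ib\cdot x}\,db$, and define a Schwartz function on $\R^N\times\R$ by
\[
k(b,c)=\int\theta(\zeta)\,\zeta^N\tilde u(\zeta b)\,e^{-i\zeta c}\,d\zeta .
\]
By Fubini's theorem, $\int k(b,z-b\cdot x)\,db=\hat\theta(z)u(x)$. Multiplying by $\sigma(z)$ and integrating in $z$ gives
\[
u(x)=\iint k(b,c)\,\sigma(b\cdot x+c)\,db\,dc .
\]
Taking real parts and Riemann sums, we obtain $[ue_i]_1\le\Lip(\sigma)\iint|b||k|\,db\,dc$. The Cauchy--Schwarz inequality and Plancherel's theorem in $c$ give
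\begin{align*}
\Big(\iint|b||k|\,db\,dc\Big)^2
&\le C\iint(1+|b|)^{N+3}(1+c^2)|k|^2\,db\,dc\\
&\le C\int(1+|b|)^{N+5}\big(|\tilde u|^2+|\nabla\tilde u|^2\big)\,db
\le C\|u\|_{H^{k_0}}^2 .
\end{align*}
The last step uses $2k_0\ge N+5$ and the fact that $u$ is supported in $B_2$. \qed

\end{document}
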